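\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage,parskip,tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\newtcolorbox{wbox}{colback=white}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{rural}{Rural Hospitals Theorem}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}

\title{Stable School Choice under Sequential Arrivals and Departures:\\
A Mechanism That Is Polylog-Competitive for Every Student}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study school choice over $T$ rounds, with $n$ students and $m$ schools whose preference lists are strict and fixed. Every round is \emph{one-way}: either students arrive and seats are withdrawn, or students leave and seats are added. This includes every sequence of single arrivals, departures and capacity changes. The matching must be stable in every round, and students should be re-allocated as rarely as possible.

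Let $\opt(s)$ be the number of times student $s$ would be re-allocated if all $T$ stable matchings were chosen in hindsight for her sake alone. We give a deterministic, polynomial time, online mechanism that re-allocates \emph{every} student $s$ at most $O(\log^4 (n+m+T))\cdot(\opt(s)+1)$ times. It needs no extra seats and tolerates no blocking pairs. A variant that is given $n$ and $m$ is $O(\log n\log m)$-competitive for the total number of re-allocations, up to an additive $O(n\log n\log m)$; no randomized mechanism is $o(\log m)$-competitive. When all rounds are known in advance, the best factor that can be promised to all students at once is $\Theta(\log n)$. Finally, minimizing re-allocations round by round can be polynomially worse for a student, and without the one-way assumption the per-student guarantee is impossible even in hindsight.
\end{abstract}

\section{Introduction}

A school district does not stop changing on the day its students are matched. Families move in and out, schools open, and classrooms close. Each such event can destroy the stability of the matching, and restoring stability can uproot children who had nothing to do with the event.

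Gajulapalli, Liu, Mai and Vazirani \cite{GLMV} studied this problem for two rounds. When new students or new seats appear in the second round, their mechanisms find a stable matching that re-allocates as few students as possible. A child, however, lives through a long sequence of such events, and what matters to her is how often \emph{she} is moved over the whole sequence. Two obstacles arise. First, the future is unknown, and the cheapest repair today may lead to another repair tomorrow. Second, stability ties students together, so that sparing one student may mean moving another again and again.

This paper shows that, when events are handled one at a time, the two obstacles together cost only a polylogarithmic factor. The results are of three types.
\begin{enumerate}
\item \textbf{Online:} The mechanism does not know the future. In Setting \textbf{O1} it competes, for each student separately, with the sequence of stable matchings that is best for her. This is the main result. In Setting \textbf{O2} it competes with the smallest total number of re-allocations.
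\item \textbf{Offline:} In Setting \textbf{F} the future is known. We determine, up to a constant, the worst-case factor that is lost by serving all students at once.
\item \textbf{Lower bounds:} These show that a logarithmic loss, the re-allocation of students who could have stayed, and a restriction on the rounds are all necessary.
\end{enumerate}

\subsection{The model and its justification}

We keep two of the tenets of \cite{GLMV}, stability and efficiency, and replace the remaining one by a promise to each student.
\begin{enumerate}
\item \textbf{Tenet 1:} The matching of each round is exactly stable for the capacities of that round.
\item \textbf{Tenet 2:} Over any stretch of rounds in which a student could have stayed in one place, she is moved only a polylogarithmic number of times.
\item \textbf{Tenet 3:} Each round is handled in polynomial time, without knowledge of later rounds.
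\end{enumerate}

A bound on the total number of re-allocations would allow all of them to fall on a few children. Tenet 2 rules this out. Its benchmark is demanding: the stable matchings that keep a student in place may be chosen in hindsight, may treat everybody else arbitrarily badly, and may differ from one student to the next.

We take the preference lists to be reported truthfully. The incentive questions raised in \cite{GLMV} are not addressed here.

\subsubsection{One-way rounds}

A round is an \emph{expansion} if no student arrives and no capacity falls. It is a \emph{contraction} if no student leaves and no capacity rises. We call both kinds \emph{one-way}. Settings B1 and B2 of \cite{GLMV} consist of one contraction and one expansion, respectively. We allow any number of rounds of both kinds, in any order and of any size.

A single event is always one-way, so the model covers a district that restores stability after each event. A batch of events of both kinds can be split into two one-way rounds. In that case the benchmark, like the mechanism, must be stable in the intermediate round. Theorem \ref{thm:lower} shows that Tenet 2 cannot be met otherwise.

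\subsection{Related work}

The return to stability after entry or retirement was analyzed by Blum, Roth and Rothblum \cite{BRR}, and sequential entry in many-to-one markets by Boyle and Echenique \cite{BE}. Feigenbaum, Kanoria, Lo and Sethuraman \cite{FKLS} design a second admission round that keeps reassignment low after late cancellations. Besides \cite{GLMV}, the papers \cite{BCKLN,BHN} compute a stable matching of a changed instance that is closest to a given one. Faenza, Foussoul and He \cite{FFH} choose the first of two stable matchings when the second instance is random.

The closest work is that of Bampis, Escoffier and Youssef \cite{BEY}. For two rounds and a change in a known direction, they give an online algorithm that is exactly optimal. For three rounds they prove that no deterministic online algorithm has a constant competitive ratio. Their ratio allows no additive term, and in their examples the optimum is $0$ or $1$. Our results show that once each student's benchmark is raised by one move, a polylogarithmic ratio is possible for any number of rounds, and even for each student separately. We know of no earlier per-student guarantee of this kind.

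Bhattacharya, Buchbinder, Levin and Saranurak \cite{BBLS} obtain competitive recourse for problems described by packing and covering constraints. They bound the total movement and allow the packing constraints to be slightly violated, whereas we need exact stability and individual bounds.

We borrow several techniques. Multiplicative updates with a small uniform share come from Herbster and Warmuth \cite{HW}, and the use of such updates against violated constraints is as in \cite{BBLS}. Obtaining a stable matching from a common quantile is due to Teo and Sethuraman \cite{TS}. The quantile is chosen by region growing \cite{Awerbuch,LR}. Exponential prices, which turn a bound on a sum into a bound on a maximum, are familiar from online load balancing \cite{AAFPW}.

\subsection{Overview of structural and algorithmic ideas}

In each round a student has an interval on her list, running from her worst to her best stable school. If a round is one-way, projecting every student onto her new interval turns the old stable matching into a new one. By projecting backward and forward in time, we show that the students who can each stay in place during a stretch of rounds can all do so together. Recursing on a binary tree of stretches gives one offline sequence that is good for everybody.

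The online mechanism tries to track this sequence, which it cannot see. Each student keeps a score for every position on her list. The scores define a distribution, and they are updated multiplicatively until the distributions nearly respect the pairwise implications that hold among the current stable matchings. At that point, every quantile is approximated by a stable matching. If the old matching is no longer stable, all students who lie beyond a suitable quantile are moved to it. Some of them could have stayed, and this is necessary.

The key ingredient is a potential for a single student, which measures both how little score the offline position has and how lopsided the scores are around her own position. Her distribution is obtained from the gradient of this potential. As a result, the score updates and the re-allocations lower the \emph{same} potential, and we never have to bound how far the distributions travel. Finally, the price of moving a student grows each time she is moved, which prevents the moves from piling up on anyone.

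\section{Preliminaries}

\subsection{The stable matching problem in many rounds}

Let $S$ be the set of the $n\ge2$ students and $H$ the set of the $m\ge2$ schools that ever take part in rounds $\cR_1,\dots,\cR_T$. Put $N=n+m+T$. Each participant has a strict list of acceptable partners, which does not change over time. In round $t$, a set $S_t\subseteq S$ of students is \emph{present}, and school $h$ has capacity $c_t(h)\ge 0$. A school of positive capacity is \emph{open}. Except in Theorem \ref{thm:lower}(4), every round $t\ge2$ is one-way. We write $\log$ for the logarithm to base $2$.

The \emph{positions} of student $s$ form a chain $C_s$, in which higher means better. It consists of the schools that are mutually acceptable with $s$, in her order of preference, a bottom element $\emptyset$ (unmatched), and a top element $\star$ (absent). We regard $\star$ as a private school of $s$, with one seat when she is absent and none when she is present. With this convention, all capacities weakly rise in an expansion and weakly fall in a contraction.

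A \emph{matching} $M$ gives each student a position $M(s)\in C_s$ and respects the capacities. The \emph{roster} of school $h$ is $M^{-1}(h)$. The matching is \emph{stable} if, whenever $h\in C_s$ and $h>M(s)$, school $h$ is filled to capacity with students whom it prefers to $s$. An absent student is therefore at $\star$, and for the present students this is the usual definition.

\begin{rural}[\cite{Roth}]
All stable matchings of an instance leave the same students unmatched and give each school the same number of students.
\end{rural}

\subsection{The stable matching lattice}

Order matchings student by student, and let $M\vee M'$ and $M\wedge M'$ give each student the higher and the lower of her two positions. The set $\cL_t$ of stable matchings of round $t$ is nonempty and closed under both operations. Its least element $a_t$ is the school-optimal matching and its greatest element $b_t$ is the student-optimal matching. Deferred Acceptance computes both in polynomial time \cite{GS,GI}.

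For a position $h\le b_t(s)$, let $Y_t^{s,h}$ be the least matching in $\cL_t$ that gives $s$ a position at least $h$. To compute it, delete the schools below $h$ from the list of $s$ and find the school-optimal matching. This is correct for $h=\emptyset$. For $h\neq\emptyset$, every $M\in\cL_t$ with $M(s)\ge h$ stays stable after the deletion, and $b_t$ is such a matching. By the Rural Hospitals Theorem, every stable matching of the shortened instance matches $s$, and hence belongs to $\cL_t$.

\section{Results for the Three Settings}

A \emph{stable sequence} is a sequence $M_1,\dots,M_T$ with $M_t\in\cL_t$. It \emph{moves} $s$ in round $t\ge2$ if $M_t(s)\ne M_{t-1}(s)$. Thus arrivals and departures count as moves, equally in all stable sequences. A \emph{window} is an interval $J$ of rounds, and a move in round $t$ is \emph{within} $J$ if $t-1,t\in J$.

Let $\opt(s)$ be the least number of moves of $s$ in any stable sequence. Let $\OPT$ be the least total number of moves in any stable sequence. Clearly $\sum_s\opt(s)\le\OPT$.

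An \emph{online} mechanism outputs $M_t$ knowing only rounds $1,\dots,t$ and the lists restricted to the participants who have appeared in them.

\subsection{Setting O1}

\begin{theorem}\label{thm:main}
For one-way rounds there is a deterministic online mechanism, running in time polynomial in $N$, that outputs a stable sequence with the following properties.
\begin{enumerate}
\item For every student $s$ and every window $J$, if some stable sequence does not move $s$ within $J$, then the mechanism moves $s$ only $O(\log^4N)$ times within $J$.
\item Every student $s$ is moved at most $O(\log^4N)\cdot(\opt(s)+1)$ times in all.
\item The first matching is student-optimal. Nobody moves down in an expansion or up in a contraction, and nobody moves at all if the previous matching is still stable.
\end{enumerate}
The mechanism need not know $n$, $m$ or $T$.
\end{theorem}

\subsection{Setting O2}

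For the total number of moves the factor is smaller and does not depend on $T$.

\begin{theorem}\label{thm:total}
For one-way rounds there is a deterministic online mechanism that is given $n$ and $m$, runs in time polynomial in $N$, and outputs a stable sequence with at most $O(\log n\log m)\cdot(\OPT+n)$ moves.
\end{theorem}

\subsection{Setting F}

\begin{theorem}\label{thm:offline}
If all rounds are one-way and are known in advance, one can find in polynomial time a stable sequence that moves every student $s$ at most $(\lceil\log n\rceil+2)\cdot\opt(s)$ times.
\end{theorem}

\subsection{Lower bounds}

As in \cite{GLMV}, a \emph{minimum stable re-allocation} is a stable matching of the new round that moves as few students as possible.

\begin{theorem}\label{thm:lower}
Statements (1)--(3) hold for arbitrarily large instances with one-way rounds.
\begin{enumerate}
\item Suppose that a randomized online mechanism makes at most $\rho\cdot\OPT+\alpha$ moves in expectation on every input, where $\rho$ and $\alpha$ depend only on $n$ and $m$. Then $\rho=\Omega(\log m)$, already for $n=m$.
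\item There is an input on which every stable sequence moves some student $s$ with $\opt(s)\le2$ at least $\Omega(\log n)$ times. Hence Theorem \ref{thm:offline} is tight up to a constant.
\item There is an input with a student $s$ with $\opt(s)=0$ who is moved $\Omega(\sqrt N)$ times by every mechanism that starts from the student-optimal matching and always chooses a minimum stable re-allocation. The same happens if the student-optimal matching is chosen in every round.
\item If rounds need not be one-way, there is for every $T$ an input with six students and five schools on which every stable sequence moves some student $s$ with $\opt(s)=0$ at least $(T-1)/2$ times.
\end{enumerate}
\end{theorem}

\section{Mechanism for the Offline Setting}

\subsection{Carrying a matching from round to round}

The first lemma is a form of the classical decomposition argument for stable matchings. Closely related statements appear in \cite{GaleSoto,BRR,GLMV,BEY}. We prove the version that we need.

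\begin{lemma}\label{lem:join}
Let $M$ be stable for capacities $c$ and let $M'$ be stable for capacities $c'\ge c$. Then $M\vee M'$ is stable for $c'$ and $M\wedge M'$ is stable for $c$.
\end{lemma}

\begin{proof}
Write $R_h$ and $R'_h$ for the rosters of $h$ in $M$ and $M'$. Let $A=\{s: M(s)>M'(s)\}$ and $H_A=M(A)$, which is a set of schools. Take $h\in H_A$ and $s\in A\cap R_h$. Since $M'$ is stable, $|R'_h|=c'(h)\ge|R_h|$ and $h$ prefers all of $R'_h$ to $s$. Since $M$ is stable, each student of $R'_h\setminus R_h$ then has a position above $h$ in $M$, so she lies in $A$. Therefore
\[
|A|\ \ge\ \sum_{h\in H_A}|R'_h\setminus R_h|\ \ge\ \sum_{h\in H_A}|R_h\setminus R'_h|\ \ge\ |A| .
\]
Equality holds throughout. Hence $|R_h|=|R'_h|=c(h)=c'(h)$ for $h\in H_A$. Moreover, a student with two different positions has both in $H_A$ if she is in $A$, and neither in $H_A$ otherwise. So $M\vee M'$ has roster $R_h$ on $H_A$ and $R'_h$ elsewhere, while $M\wedge M'$ has roster $R'_h$ on $H_A$ and $R_h$ elsewhere. Both respect the stated capacities.

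If $h>(M\vee M')(s)$, then both rosters of $h$ are full and consist of students preferred to $s$. As $c=c'$ on $H_A$, the matching $M\vee M'$ is stable for $c'$.

Now let $h>(M\wedge M')(s)$, and suppose first that $h\in H_A$. The roster $R'_h$ has size $c(h)$. If $h>M'(s)$, its students are preferred to $s$. Otherwise $h>M(s)$, so $h$ prefers a member of $A\cap R_h$ to $s$, and it prefers all of $R'_h$ to that member.

Suppose next that $h\notin H_A$. We need $R_h$ to consist of $c(h)$ students preferred to $s$. This is clear if $h>M(s)$. Otherwise $h>M'(s)$, so $R'_h$ consists of $c'(h)$ students preferred to $s$. If $R'_h\subseteq R_h$, the rosters are equal and we are done. If not, take $r\in R'_h\setminus R_h$. She is not in $A$, so $h>M(r)$. Thus $R_h$ consists of $c(h)$ students preferred to $r$, and hence to $s$.
\end{proof}

Define $\Pi_t(M)=(M\vee a_t)\wedge b_t=(M\wedge b_t)\vee a_t$. This sends each student to the nearest point of her interval $[a_t(s),b_t(s)]$.

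\begin{lemma}\label{lem:carry}
If $|t-t'|=1$ and $M\in\cL_{t'}$, then $\Pi_t(M)\in\cL_t$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:join}, $M\vee a_t\in\cL_t$ if round $t$ has the larger capacities, and $M\wedge b_t\in\cL_t$ if it has the smaller ones. Now use the closure of $\cL_t$ under $\wedge$ and $\vee$.
\end{proof}

Thus a stable matching can be \emph{carried} to any earlier or later round by successive projections. The \emph{lazy mechanism} starts from $b_1$ and carries it forward.

\begin{lemma}\label{lem:lazy}
For $M\in\cL_{t-1}$, every minimum stable re-allocation of $M$ moves exactly the students $s$ with $M(s)\notin[a_t(s),b_t(s)]$. The lazy mechanism moves each student $s$ at most $(m+1)(\opt(s)+1)$ times.
\end{lemma}

\begin{proof}
Every matching in $\cL_t$ moves those students, and $\Pi_t(M)$ moves no others.

Let $x_t$ be the position of $s$ under the lazy mechanism, and $z_t$ her position in a sequence attaining $\opt(s)$. Let $d\le m+1$ denote distance in $C_s$. Since $x_t$ lies between $x_{t-1}$ and $z_t$,
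\[
d(x_{t-1},x_t)=d(x_{t-1},z_t)-d(x_t,z_t)\le d(z_{t-1},z_t)+d(x_{t-1},z_{t-1})-d(x_t,z_t).
\]
Summing over $t$ gives the bound.
\end{proof}

\subsection{Setting F}

\begin{definition}
Let $I_J(s)=\bigcap_{t\in J}[a_t(s),b_t(s)]$. The window $J$ is \textbf{calm} for $s$ if $I_J(s)$ is nonempty. The \textbf{phases} of $s$ are obtained by cutting the rounds, from left to right, into windows that are calm for $s$ and as long as possible.
\end{definition}

If some stable sequence does not move $s$ within $J$, then $J$ is calm for $s$. A phase together with the following round is not calm. This has two consequences:
\begin{equation}\label{eq:phases}
\text{$s$ has at most $\opt(s)+1$ phases, and a window calm for $s$ meets at most two of them.}
\end{equation}
Whether a phase begins in round $t$ can be decided in round $t$. In particular, one begins whenever $s$ arrives.

A \emph{time tree} is a binary tree of windows. Its root is $[1,T]$, its leaves are the single rounds, and every other node is partitioned by its two children.

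\begin{lemma}\label{lem:tree}
For every time tree, one can find in polynomial time a stable sequence that, for every student $s$, does not move $s$ within any node that is calm for her.
\end{lemma}

\begin{proof}
We prove the following by induction on the node $J$. Given $M\in\cL_t$ for some $t\in J$, there is a stable sequence on $J$ that has the required property for $J$ and its descendants, and that keeps every student $s$ with $M(s)\in I_J(s)$ at $M(s)$ throughout $J$. For a leaf, take $M$.

Otherwise, carry $M$ to the first round of $J$ and then to the last, and call the result $M'$. Let $J$ be calm for $s$, with $I_J(s)=[u,v]$. Her position has been projected onto each of her intervals in $J$, and all of them contain $[u,v]$. A position in $[u,v]$ is never changed. A position below $u$ is never lowered or raised above $u$, and it reaches $u$ in a round $\tau$ with $a_\tau(s)=u$. Symmetrically, a position above $v$ ends at $v$. So $M'(s)\in I_J(s)$, and $M'(s)=M(s)$ if $M(s)\in I_J(s)$.

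Carry $M'$ to a round in each child of $J$, apply the induction hypothesis there, and concatenate the two sequences. If $J$ is calm for $s$, the carrying leaves her at $M'(s)$. Since $I_J(s)\subseteq I_{J'}(s)$ for each child $J'$, both sequences keep her at $M'(s)$.

Each node uses $O(T)$ projections, so the construction takes polynomial time.
\end{proof}

Call a pair $\{t-1,t\}$ a \emph{gap}. Each gap is the splitting point of exactly one node. The sequence of Lemma \ref{lem:tree} can move $s$ at that gap only if the node is not calm for $s$.

\begin{proof}[Proof of Theorem \ref{thm:offline}]
Let $k_s\le\opt(s)$ be the number of gaps that separate consecutive phases of $s$. Student $s$ places weight $1/k_s$ on each of these gaps, so the total weight is at most $n$. Build a time tree by splitting each node at a weighted median gap. The gaps inside a node of depth $d$ then weigh at most $n/2^d$. Apply Lemma \ref{lem:tree}.

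A node that is not calm for $s$ contains one of her $k_s$ gaps. If $k_s=0$, there is no such node. Otherwise its depth $d$ satisfies $2^d\le nk_s$, and there are at most $\min\{2^d,k_s\}$ such nodes of depth $d$. The depths with $2^d\le k_s$ contribute at most $2k_s$ nodes. The remaining depths contribute at most $k_s\lceil\log n\rceil$.
\end{proof}

The online analysis uses the balanced tree instead.

\begin{lemma}\label{lem:reference}
There is a stable sequence that moves each student $s$ at most $2\lceil\log T\rceil$ times within each window that is calm for $s$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:tree} to a time tree of height $\lceil\log T\rceil$. Let $J=[t_1,t_2]$ be calm for $s$. A node that splits at a gap inside $J$ and is not calm for $s$ cannot lie inside $J$. So it contains $\{t_1-1,t_1\}$ or $\{t_2,t_2+1\}$. Each gap is contained in at most $\lceil\log T\rceil$ nodes.
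\end{proof}

\section{Mechanisms for the Online Settings}

Both settings use one mechanism with two parameters, an integer $k\ge1$ and a rational $\eta\in[0,1]$. For now, assume that $n$, $m$ and $T$, or upper bounds on them, are given. Put
\[
\ell=m+2,\qquad \delta=\frac1{36k},\qquad \beta=\frac{\delta}{16},\qquad \gamma=\frac{\beta}{3\ell^2},\qquad \Lambda=\Big\lceil\log\frac{3}{\gamma^2}\Big\rceil .
\]
Note that $|C_s|\le\ell$ and $4\le\Lambda=O(\log(mk))$.

The mechanism ignores students who have not yet appeared; they are at $\star$ in every stable matching. For any other student $s$, the \emph{known} positions are $\emptyset$, $\star$, and the schools of $C_s$ that have been open in some round so far in which she was present. Every stable matching of a past or current round gives her a known position.

\subsection{The potential of one student}

Fix a student whose current position is $x$. She keeps a positive \emph{score} $\omega(h)$ for each known position $h$. We write $\omega(<x)$ for the sum of the scores below $x$, and use similar notation for other sets and measures. Let $W$ be the sum of all her scores, and define
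\[
D=\max\{0,\ 2\omega(<x)-W,\ 2\omega(>x)-W\},\qquad P=2W^2+D^2 .
\]
If $D>0$, exactly one of the sets $\{h<x\}$ and $\{h>x\}$ carries more than half of the score. Put $\sigma(h)=1$ on that set and $\sigma(h)=-1$ elsewhere. If $D=0$, put $\sigma=-1$ everywhere. Her \emph{distribution} $\mu$, and her \emph{potential} with respect to a known position $z$, are
\[
\mu(h)=\frac{\omega(h)\,(2W+\sigma(h)D)}{P},\qquad\qquad \varphi(z)=\ln\frac{P}{\omega(z)^2}.
\]
When $D>0$ we have $\sum_h\sigma(h)\omega(h)=D$, so $\mu$ always sums to $1$. As $0\le D\le W$,
\begin{equation}\label{eq:compare}
2W^2\le P\le3W^2\qquad\text{and}\qquad \frac{\omega(h)}{3W}\le\mu(h)\le\frac{3\omega(h)}{2W}.
\end{equation}

With $u_+=\max\{u,0\}$, we can write $P=2W^2+(2\omega(<x)-W)_+^2+(2\omega(>x)-W)_+^2$. The three linear forms here have coefficients $\pm1$, and $(u+v)_+^2\le u_+^2+2u_+v+v^2$ for all real $u,v$. Hence adding a vector $\Delta$ to the scores gives a new value $P'$ with
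\begin{equation}\label{eq:smooth}
P'\le P+2\sum_h(2W+\sigma(h)D)\,\Delta(h)+4\|\Delta\|_1^2 .
\end{equation}

All scores start at $1$. They are changed by two operations, in which $W$ denotes the sum before the operation.
\begin{itemize}
\item \textsc{Insert}: give a newly known position score $0$, and then add $W/\ell^2$ to the score of every known position.
\item \textsc{Tilt}$(g,\kappa)$, where $g$ takes values in $[-1,1]$ and $0<\kappa\le\beta$: replace each score $\omega(h)$ by $(1+\kappa g(h))\,\omega(h)+\kappa\beta W/\ell$.
\end{itemize}

\begin{lemma}\label{lem:scores}
For every known position $z$:
\begin{enumerate}
\item $0\le\varphi(z)\le\Lambda$ at all times;
\item an \textsc{Insert} of another position raises $\varphi(z)$ by at most $4/\ell$;
\item \textsc{Tilt}$(g,\kappa)$ changes $\varphi(z)$ by at most $2\kappa\,(\E_\mu g-g(z)+4\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
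Primes denote values after the operation.

(1) By \eqref{eq:compare}, it suffices to show that every score is always at least $\gamma W$. This holds initially. After an \textsc{Insert}, $\omega'(h)\ge W/\ell^2$ and $W'\le2W$. After a \textsc{Tilt}, $W'\le(1+2\kappa)W$. Also, since $\beta/\ell\ge3\gamma$,
\[
\omega'(h)\ge(1-\kappa)\gamma W+3\kappa\gamma W=(1+2\kappa)\gamma W .
\]

(2) A position of score $0$ does not affect $P$. The addition has $\|\Delta\|_1\le W/\ell$, so \eqref{eq:smooth} gives $P'\le P+6W^2/\ell+4W^2/\ell^2\le(1+4/\ell)P$. The score of $z$ does not fall.

(3) Here $\|\Delta\|_1\le\kappa(1+\beta)W$. By \eqref{eq:smooth}, \eqref{eq:compare} and the definition of $\mu$,
\[
P'\le P+2\kappa P\,\E_\mu g+6\kappa\beta W^2+4\kappa^2(1+\beta)^2W^2\le P\,(1+2\kappa\E_\mu g+3\kappa\beta+3\kappa^2).
\]
Further, $\ln(\omega'(z)/\omega(z))\ge\ln(1+\kappa g(z))\ge\kappa g(z)-\kappa^2$. The change in $\varphi(z)$ is thus at most $2\kappa(\E_\mu g-g(z))+3\kappa\beta+5\kappa^2$. Now use $\kappa\le\beta$.
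\end{proof}

The next lemma says that moving a student inward from a tail of her distribution lowers her potential, wherever $z$ may be.

\begin{lemma}\label{lem:move}
Let the student move from $x$ up to $x'$, with her scores unchanged, and let $\mu$ be her distribution before the move. If $\mu(<x')\le1/12$, then no $\varphi(z)$ rises. If in addition $\mu((x,x'])\ge\delta$, then every $\varphi(z)$ falls by at least $\delta/5$. The mirror statement holds for a move down.
\end{lemma}

\begin{proof}
By \eqref{eq:compare}, $\omega(\le x)\le\omega(<x')\le W/4$. Hence $D=W-2\omega(\le x)\ge W/2$, and after the move
\[
D'=\big(W-2\omega(\le x')\big)_+=\big(D-2\omega((x,x'])\big)_+\le D .
\]
This proves the first claim. Under the additional assumption, \eqref{eq:compare} gives $\omega((x,x'])\ge2\delta W/3$. So $D-D'\ge\min\{D,4\delta W/3\}=4\delta W/3$, and
\[
P-P'\ge D(D-D')\ge\tfrac23\delta W^2\ge\tfrac29\delta P .
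\]
Thus $\ln P$ falls by at least $2\delta/9\ge\delta/5$. The definitions are symmetric under reversing the chain.
\end{proof}

\subsection{Tests and quantile matchings}

From now on, subscripts indicate the student. A \emph{test} for round $t$ assigns functions $g_s$ to one or two students, in one of the following ways.
\begin{itemize}
\item \textbf{Type 1.} For one student $s$, let $g_s$ be $-1$ on the positions that she gets in no matching of $\cL_t$, and $0$ elsewhere.
\item \textbf{Type 2.} For students $s\ne r$ and a known position $h\le b_t(s)$ of $s$, let $g_s$ be $-1$ on the positions at least $h$, and let $g_r$ be $1$ on the positions at least $Y_t^{s,h}(r)$. Both are $0$ elsewhere.
\end{itemize}
If $Z\in\cL_t$ and $Z(s)\ge h$, then $Z\ge Y_t^{s,h}$. So every test satisfies
\begin{equation}\label{eq:valid}
\sum_s g_s(Z(s))\ge0\qquad\text{for all }Z\in\cL_t,
\end{equation}
where the sum is over the students of the test. The test \emph{fails} if $\sum_s\E_{\mu_s}g_s\le-\delta$. All tests can be listed in polynomial time. For Type 1, note that $s$ gets $h$ in some stable matching exactly when $h\le b_t(s)$ and $Y_t^{s,h}(s)=h$.

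\begin{lemma}\label{lem:quantile}
Suppose that no test fails, and let $0<\theta\le1-\delta$. One can find in polynomial time a matching $Q_\theta\in\cL_t$ such that every student $r$ has
\[
\mu_r(\le Q_\theta(r))\ge\theta\qquad\text{and}\qquad\mu_r(<Q_\theta(r))\le\theta+\delta .
\]
\end{lemma}

\begin{proof}
Let $q(s)$ be the lowest known position with $\mu_s(\le q(s))\ge\theta$, so that $\mu_s(<q(s))<\theta$. The Type 1 test gives $\mu_s(\le b_t(s))>1-\delta$, and hence $q(s)\le b_t(s)$. Put
\[
Q_\theta=\bigvee_s Y_t^{s,q(s)} .
\]
Then $Q_\theta(r)\ge q(r)$, which is the first inequality.

For the second, choose $s$ with $Q_\theta(r)=Y_t^{s,q(s)}(r)$. If $s\ne r$, the Type 2 test gives $\mu_r(<Q_\theta(r))<\mu_s(<q(s))+\delta<\theta+\delta$. If $s=r$, no stable matching gives $r$ a position in $[q(r),Q_\theta(r))$. By the Type 1 test this interval has measure less than $\delta$, and the same bound follows.
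\end{proof}

\subsection{The mechanism}

The mechanism is given in Figure \ref{fig:mech}. Besides her scores, each student has a \emph{price} $w(s)\ge1$. The distribution $\mu_s$ is always computed from her current scores and her current position $M(s)$. Until Step 3(c), $M$ is the matching of the previous round.

\begin{figure}[htbp]
\begin{wbox}
\textsc{Quantile Re-allocation}$(k,\eta)$:\\
\textbf{Input:} One-way rounds, revealed one at a time.\\
\textbf{Output:} A stable matching for each round.

\medskip
In round $1$, output $M\leftarrow b_1$. Give each present student price $1$, and score $1$ on each known position. In each round $t\ge2$:
\begin{enumerate}
\item Set $w(s)\leftarrow1$ for each student $s$ who begins a phase. Give each student who appears for the first time score $1$ on each known position. For the other students, \textsc{Insert} each newly known position.
\item While some test fails, choose one and apply \textsc{Tilt}$(g_s,\beta/w(s))$ to each of its students.
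\item If $M\notin\cL_t$:
\begin{enumerate}
\item Let $F(s)=\mu_s(\le M(s))$ in an expansion, and $F(s)=\mu_s(\ge M(s))$ in a contraction. Let $V(u)$ be the total price of the students with $F(s)\le u$.
\item Choose $\theta\in\{2\delta,4\delta,\dots,2k\delta\}$ with $V(\theta+\delta)\le2V(\theta-\delta)$.
\item Set $M\leftarrow M\vee Q_\theta$ in an expansion, and $M\leftarrow M\wedge Q_{1-\theta-\delta}$ in a contraction.
\end{enumerate}
\item Multiply the price of each student who was moved by $1+\eta$. Output $M$.
\end{enumerate}
\end{wbox}
\caption{Mechanism for Settings O1 and O2}
\label{fig:mech}
\end{figure}

For a matching $Z$ that uses only known positions, define
\[
\Phi(Z)=\sum_s w(s)\,\varphi_s(Z(s))\ \ge\ 0,
\]
where the sum is over the students who have appeared.

\begin{lemma}\label{lem:round}
Suppose that the prices sum to at most $2^k$ after Step 1 of round $t$, and let $Z\in\cL_t$.
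\begin{enumerate}
\item Step 2 does not raise $\Phi(Z)$, and it ends after at most $2^k\Lambda/(\beta\delta)$ iterations.
\item Step 3 is well defined and leaves $M\in\cL_t$. It lowers $\Phi(Z)$ by at least $\delta/10$ times the total price of the students it moves.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Lemma \ref{lem:scores}(3) and \eqref{eq:valid}, an iteration changes $\Phi(Z)$ by at most
\[
2\beta\sum_s\big(\E_{\mu_s}g_s-g_s(Z(s))+4\beta\big)\le2\beta(-\delta+8\beta)=-\beta\delta .
\]
By Lemma \ref{lem:scores}(1), $\Phi(Z)$ stays between $0$ and $2^k\Lambda$.

(2) We may assume $M\notin\cL_t$. Consider an expansion. Lemma \ref{lem:join} gives $M\vee a_t\in\cL_t$, so some student $s$ has $M(s)<a_t(s)$. Her Type 1 test gives $F(s)<\delta$, and thus $V(\delta)\ge1$. If no $\theta$ qualified in Step 3(b), we would get $V((2k+1)\delta)>2^kV(\delta)\ge2^k$, which is impossible. So $\theta$ exists, and $\theta+\delta\le(2k+1)\delta\le1/12$. The new matching is stable by Lemma \ref{lem:join}.

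A student who is moved has $M(s)<Q_\theta(s)$, and by Lemma \ref{lem:quantile},
\[
F(s)\le\mu_s(<Q_\theta(s))\le\theta+\delta\le1/12 .
\]
Hence the moved students have total price at most $V(\theta+\delta)$, and by Lemma \ref{lem:move} none of their potentials rises.

Now let $F(s)\le\theta-\delta$. Since $\mu_s(\le Q_\theta(s))\ge\theta$, this student is moved and $\mu_s((M(s),Q_\theta(s)])\ge\delta$. By Lemma \ref{lem:move}, her potential falls by at least $\delta/5$. So $\Phi(Z)$ falls by at least
\[
\frac\delta5\,V(\theta-\delta)\ \ge\ \frac{\delta}{10}\,V(\theta+\delta).
\]

In a contraction, $M\wedge b_t\in\cL_t$, so some student has $M(s)>b_t(s)$. By Lemma \ref{lem:quantile}, the matching $Q=Q_{1-\theta-\delta}$ satisfies $\mu_s(\ge Q(s))\ge\theta$ and $\mu_s(>Q(s))\le\theta+\delta$. The same argument applies with all chains reversed.
\end{proof}

Let $w_\tau(s)$ be the price of $s$ after Step 1 of round $\tau$. For a stable sequence $Z$, let $\cost_t(Z)$ be the sum of $w_\tau(s)$ over all $s$ and $\tau\le t$ such that $Z$ moves $s$ in round $\tau$. Define $\cost_t(M)$ in the same way for the mechanism's own sequence. Let $X_t$ be the sum of $w_\tau(s)$ over all \textsc{Insert} operations up to round $t$, where $s$ and $\tau$ are the student and the round of the operation. Let $n_t$ be the number of students who have appeared by round $t$.

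\begin{lemma}\label{lem:account}
Suppose that the hypothesis of Lemma \ref{lem:round} holds in rounds $2,\dots,t$. Then every stable sequence $Z$ satisfies
\[
\frac{\delta}{10}\,\cost_t(M)\ \le\ \Lambda\,\cost_t(Z)+\Lambda n_t+\frac4\ell X_t+\Lambda\eta\,\cost_t(M).
\]
\end{lemma}

\begin{proof}
Follow $\Phi$ through the run, replacing its argument $Z_{\tau-1}$ by $Z_\tau$ after Step 1 of round $\tau$. It is $0$ before any student appears, and it is never negative. By Lemma \ref{lem:round}, Steps 2 and 3 lower it in total by at least the left side. Resetting a price to $1$ does not raise it.

Lemma \ref{lem:scores} bounds the four remaining kinds of change. A move of $s$ in $Z$ adds at most $\Lambda w_\tau(s)$. A student's first appearance adds at most $\Lambda$. An \textsc{Insert} adds at most $4w_\tau(s)/\ell$. Step 4 adds at most $\Lambda\eta\, w_\tau(s)$ for each moved student. These give the four terms on the right.
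\end{proof}

In both applications below, $2^k$ is polynomial in $N$, so Lemma \ref{lem:round} allows only polynomially many operations. Each operation multiplies a score vector by a rational matrix whose entries have polynomial length and a common denominator of polynomial length. The lengths of the scores therefore grow additively, and the mechanism runs in polynomial time with exact arithmetic.

\subsection{Setting O1}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Run the mechanism with
\[
k=\lceil\log(2nT)\rceil,\qquad \eta=\frac{\delta}{20(2\lambda+4)\Lambda},\qquad\text{where }\lambda=\lceil\log T\rceil .
\]
Consider the phases of all students that have begun by round $t$, omitting those that precede a student's first appearance. Let $f_t\le nt$ be their number. For such a phase $p$, let $w_p$ be the student's price at the end of $p$, or at the end of round $t$ if $p$ continues. Let $\Sigma_t=\sum_p w_p$.

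We show by induction that $\Sigma_t\le2f_t$ and that the hypothesis of Lemma \ref{lem:round} holds up to round $t$. For $t=1$ we have $\Sigma_1=f_1$. Let $t\ge2$. After Step 1, each price is either $1$ or a term of $\Sigma_{t-1}$. The prices thus sum to at most $2n(t-1)+n\le2^k$, and Lemma \ref{lem:account} applies. We use it with the sequence $Z$ of Lemma \ref{lem:reference}.

During a phase $p$, the price starts at $1$ and grows by $\eta\, w_\tau(s)$ with each move. Therefore
\[
\eta\,\cost_t(M)=\Sigma_t-f_t .
\]
The sequence $Z$ moves the student at most $2\lambda$ times within $p$, and possibly once more in its first round. So $\cost_t(Z)\le(2\lambda+1)\Sigma_t$. Each student has at most $\ell$ insertions, so $X_t\le\ell\,\Sigma_t$. Also $n_t\le\Sigma_t$ and $4\le\Lambda$. Lemma \ref{lem:account} now gives
\[
2(2\lambda+4)\Lambda\,(\Sigma_t-f_t)\ =\ \frac{\delta}{10}\,\cost_t(M)\ \le\ (2\lambda+4)\Lambda\,\Sigma_t .
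\]
Hence $\Sigma_t\le2f_t$, which completes the induction.

Suppose that a student is moved in $j$ rounds of one phase. Then $2^{\eta j}\le(1+\eta)^j\le\Sigma_T\le2^k$, so
\[
j\le k/\eta=720\,k^2(2\lambda+4)\Lambda=O(\log^4N).
\]
Properties (1) and (2) follow from \eqref{eq:phases}. Property (3) is immediate from Figure \ref{fig:mech}.

It remains to remove the knowledge of $n$, $m$ and $T$. Use a common guess for all three, initially $4$. Whenever the number of participants and rounds seen so far exceeds the guess, square the guess until it suffices. Then restart, treating the previous round and its matching as round $1$. This is legitimate because the analysis never used that the first matching is student-optimal. The run with guess $2^{2^i}$ moves a student $O(16^i)$ times within any calm window, and the last guess is at most $N^2$. The sum over all runs is $O(\log^4N)$, which gives (1). Applying this bound to each phase, and adding one move between consecutive phases, gives (2).
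\end{proof}

\subsection{Setting O2}

\begin{proof}[Proof of Theorem \ref{thm:total}]
If $m<\log n$, use the lazy mechanism. By Lemma \ref{lem:lazy}, it makes at most $(m+1)(\OPT+n)$ moves.

Otherwise, run the mechanism of Figure \ref{fig:mech} with $k=\lceil\log n\rceil$ and $\eta=0$. All prices equal $1$, so they sum to at most $2^k$, and $X_T\le n\ell$. Apply Lemma \ref{lem:account} to a sequence attaining $\OPT$. The number of moves is at most
\[
360\,k\,(\Lambda\cdot\OPT+\Lambda n+4n).
\]
Since $m\ge\log n$, we have $\Lambda=O(\log m)$.
\end{proof}

\section{Lower Bound Results}

In this section every open school has one seat. We restrict the stable matchings of a base instance by means of \emph{guards}. For an acceptable pair $(s,h)$ there are two kinds.
\begin{itemize}
\item A \emph{guard school} accepts only $s$, who ranks it just below $h$. Its condition is that $s$ gets $h$ or better.
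\item A \emph{guard student} accepts only $h$, which ranks her just below $s$. Her condition is that $h$ gets $s$ or better.
\end{itemize}

\begin{lemma}\label{lem:guard}
Add a set of guards whose conditions are all met by some stable matching of the base instance. The stable matchings of the new instance are exactly the stable matchings of the base instance that meet these conditions, with the guards unmatched.
\end{lemma}

\begin{proof}
A matching that leaves the guards unmatched is stable in the new instance if and only if it is stable in the base instance and meets the conditions. One such matching exists. By the Rural Hospitals Theorem, the guards are unmatched in every stable matching.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(1)]
Let $K=2^d$ with $d\ge1$, and take students $s_i$ and schools $h_j$ with indices modulo $K$. The \emph{offset} of $(s_i,h_j)$ is $j-i$, reduced to $\{0,\dots,K-1\}$. All pairs are acceptable. Students prefer smaller offsets and schools prefer larger ones.

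The $K$ matchings of constant offset are stable, and there are no others. Indeed, a stable matching is perfect. Suppose its largest offset is $e\ge1$, attained at $h_j$. The student there prefers $h_{j-1}$, where her offset is $e-1$. So $h_{j-1}$ also holds a student of offset $e$, and so on around the cycle. A guard student at $h_0$ can impose any lower bound on the offset, and a guard school for $s_0$ any upper bound. We need $K-1$ guards of each kind, so $n=m=2K-1$.

The input consists of independent epochs. In each, draw $e$ uniformly from $\{0,\dots,K-1\}$. Reveal its $d$ bits in $d$ rounds, most significant first, each time adding one guard that halves the range of offsets. Then remove the guard students in one round and close the guard schools in another.

Each bit excludes the mechanism's current offset with probability $1/2$, in which case $K$ students move. So the mechanism makes at least $Kd/2$ moves per epoch in expectation. The sequence that uses offset $e$ throughout the epoch makes at most $K+2d\le2K$ moves per epoch, including those of the guards. Letting the number of epochs grow gives $\rho\ge d/4$.
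\end{proof}

The next two parts use a common base instance. Let $K=2^d$ with $d\ge1$. Each of the students $s_1,\dots,s_K$ has $K$ schools of her own, and the list of $s_i$ is $h_{i,0},h_{i,1},\dots,h_{i,K-1}$, best first. For $j\ne i$, put $\pi_i(j)=j$ if $j<i$ and $\pi_i(j)=j-1$ if $j>i$.

For each ordered pair $i\ne j$ there is a \emph{helper} student $u_{ij}$ who accepts two schools. Her first choice is $h_{i,\pi_i(j)}$ and her second choice is $h_{j,\pi_j(i)-1}$. School $h_{i,p}$ ranks first the helper whose second choice it is (if $p<K-1$), then $s_i$, and last the helper whose first choice it is (if $p>0$).

Giving all students their first choices is a perfect stable matching. So all stable matchings are perfect. Write $h_{i,p_i}$ for the school of $s_i$, and say that $i$ has \emph{passed} $j$ if $p_i\ge\pi_i(j)$.

\begin{lemma}\label{lem:pass}
A vector $(p_1,\dots,p_K)$ comes from a stable matching if and only if the relation ``has passed'' is symmetric. In that matching, $u_{ij}$ gets her second choice exactly when $i$ has passed $j$.
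\end{lemma}

\begin{proof}
Suppose that the relation is symmetric, and place the helpers as stated. School $h_{i,p}$ then holds exactly one student: the helper above $s_i$ if $p<p_i$, student $s_i$ if $p=p_i$, and the helper below $s_i$ if $p>p_i$. Every school that $s_i$ prefers holds a student above her. A helper at her second choice is ranked last by her first choice, which is full. So the matching is stable.

Conversely, take a stable matching. We prove two claims, which together give the lemma.

(a) \emph{If $i$ has passed $j$, then $u_{ji}$ gets her second choice.} This school is $h_{i,\pi_i(j)-1}$. Student $s_i$ prefers it to her own, and it ranks only $u_{ji}$ above $s_i$.

(b) \emph{If $u_{ij}$ gets her second choice, then $i$ has passed $j$.} Take a counterexample with $i+j$ largest. School $h_{i,\pi_i(j)}$ holds neither $u_{ij}$ nor $s_i$. So it holds $u_{j'i}$, where $\pi_i(j')=\pi_i(j)+1$ and thus $j'>j$. This is the second choice of $u_{j'i}$, so by maximality $j'$ has passed $i$. By (a), $u_{ij'}$ gets her second choice. By maximality again, $i$ has passed $j'$, and hence also $j$. This is a contradiction.
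\end{proof}

By this lemma, the guard student for $(s_i,h_{i,p})$ imposes $p_i\ge p$, and the guard school imposes $p_i\le p$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(2)]
After a first round without guards, there are stages $t=1,\dots,K$ of four rounds each. Stage $t$ adds the two guards for $(s_t,h_{t,t-1})$ one at a time, and then removes them one at a time. Thus $n=K^2+K$. In the \emph{critical} round of the stage, when both guards are present, $p_t=t-1$. That is, $t$ has passed exactly the indices below $t$.

Two symmetric relations meet this condition. In the first, $i$ has passed $j$ when $\max\{i,j\}\le t$; it has $p_i=0$ for $i>t$. In the second, $i$ has passed $j$ when $\min\{i,j\}<t$; it has $p_i=K-1$ for $i<t$. Fix $i$, and use the first relation up to stage $i$ and the second afterwards. Then $p_i$ takes the values $0$, $i-1$, $K-1$ in turn, so $\opt(s_i)\le2$.

Now take any stable sequence. Let \emph{period} $t$ consist of the rounds after critical round $t$, up to and including critical round $t+1$. For $i<j$, the two indices have not passed each other in critical round $i$, but they have in critical round $j$. In a round in which this changes, both students move. So $s_i$ and $s_j$ both move in some period $t$ with $i\le t<j$.

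We finish with the halving argument known from two-hop shortcuts of a path \cite{AS}. For an interval $B$ of $2^e$ indices, let $f(B)$ count the pairs $(i,t)$ such that $i,t,t+1\in B$ and $s_i$ moves in period $t$. For $e\ge1$, let $B_1$ and $B_2$ be the halves of $B$. Call an index \emph{extra} if it occurs in a pair that is counted for $B$ but not for its own half. For $i\in B_1$ and $j\in B_2$, their common period $t$ has $t,t+1\in B$, and $\{t,t+1\}$ cannot lie in both halves. So $i$ or $j$ is extra. It follows that all of $B_1$ or all of $B_2$ is extra, and
\[
f(B)\ge f(B_1)+f(B_2)+2^{e-1}.
\]
By induction $f([1,K])\ge Kd/2$. Some $s_i$ is therefore moved at least $d/2=\Omega(\log n)$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(3)]
Start from the same base instance. In round $j+1$, for $j=1,\dots,K-1$, add the guard student who imposes $p_1\ge j$. Then $N=O(K^2)$. The matching with all $p_i=K-1$ is stable throughout, so $\opt(s_1)=0$.

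In round $j+1$, consider the relation in which $1$ and $i$ have passed each other for $2\le i\le j+1$, and no other pair has. It gives a stable matching with $p_1=j$ and $p_i=0$ for all $i>j+1$. So the student-optimal matching of that round has $p_1=j$.

Next consider minimum stable re-allocations, starting from all $p_i=0$. For $i>j+1$, the school $h_{i,0}$ lies in the interval of $s_i$ in every round up to $j+1$. By Lemma \ref{lem:lazy}, she has not been moved. By symmetry, $1$ has passed no such $i$, so again $p_1=j$. In both cases $s_1$ is moved $K-1$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(4)]
Student $s$ has the list $(h_0,h_1)$ and student $r$ has the list $(g_0,g_1,g_2)$. For $i\in\{0,1\}$, helper $u_i$ has the list $(h_1,g_i)$ and helper $v_i$ has the list $(g_{i+1},h_0)$. Each school ranks first the helpers whose second choice it is, then $s$ or $r$, and then the helpers whose first choice it is; the order within these groups is arbitrary. In instance $i$, the students $s,r,u_i,v_i$ are present and the schools $h_0,h_1,g_i,g_{i+1}$ are open. The rounds alternate between instances $0$ and $1$.

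In each instance the acceptable pairs form a cycle of length eight. One of its two perfect matchings gives every student her best open school, and the other gives every school its best present student. Both are stable, and by the Rural Hospitals Theorem there are no other stable matchings.

The schools of $(s,r)$ are therefore $(h_0,g_0)$ or $(h_1,g_1)$ in instance $0$, and $(h_0,g_1)$ or $(h_1,g_2)$ in instance $1$. Student $s$ can stay at $h_0$ forever, and student $r$ can stay at $g_1$ forever. But the two instances have no pair in common, so one of the two students moves in each round after the first.
\end{proof}

\section{Discussion}

The upper bounds use only Lemma \ref{lem:join} and the ability to compute $a_t$, $b_t$ and the matchings $Y_t^{s,h}$. They therefore apply to any sequence of sublattices of a product of finite chains with these two properties.

The main question left open is the right factor in Setting O1. It is $\Omega(\log n)$ and $O(\log^4N)$, and we do not know whether the dependence on $T$ in Theorem \ref{thm:main}(2) can be removed, as it can offline. In Setting O2 a factor of $\log n$ separates the two bounds. It would also be valuable to know how much of Tenet 2 survives when students may misreport their lists or time their arrivals.

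\begin{thebibliography}{99}

\bibitem{AS} N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

\bibitem{AAFPW} J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{Journal of the ACM} 44, 1997.

\bibitem{Awerbuch} B. Awerbuch. Complexity of network synchronization. \emph{Journal of the ACM} 32, 1985.

\bibitem{BEY} E. Bampis, B. Escoffier and P. Youssef. Online 2-stage stable matching. arXiv:2207.02057, 2022.

\bibitem{BBLS} S. Bhattacharya, N. Buchbinder, R. Levin and T. Saranurak. Chasing positive bodies. \emph{FOCS}, 2023. arXiv:2304.01889.

\bibitem{BRR} Y. Blum, A. E. Roth and U. G. Rothblum. Vacancy chains and equilibration in senior-level labor markets. \emph{Journal of Economic Theory} 76, 1997.

\bibitem{BHN} N. Boehmer, K. Heeger and R. Niedermeier. Theory of and experiments on minimally invasive stability preservation in changing two-sided matching markets. \emph{AAAI}, 2022. arXiv:2112.05777.

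\bibitem{BE} E. Boyle and F. Echenique. Sequential entry in many-to-one matching markets. \emph{Social Choice and Welfare} 33, 2009.

\bibitem{BCKLN} R. Bredereck, J. Chen, D. Knop, J. Luo and R. Niedermeier. Adapting stable matchings to evolving preferences. \emph{AAAI}, 2020. arXiv:1907.01375.

\bibitem{FFH} Y. Faenza, A. Foussoul and C. He. Minimum cut representability of stable matching problems. arXiv:2504.04577, 2025.

\bibitem{FKLS} I. Feigenbaum, Y. Kanoria, I. Lo and J. Sethuraman. Dynamic matching in school choice: efficient seat reassignment after late cancellations. \emph{Management Science} 66, 2020.

\bibitem{GLMV} K. Gajulapalli, J. Liu, T. Mai and V. V. Vazirani. Stability-preserving, time-efficient mechanisms for school choice in two rounds. arXiv:1904.04431, 2019.

\bibitem{GS} D. Gale and L. S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 1962.

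\bibitem{GaleSoto} D. Gale and M. Sotomayor. Some remarks on the stable matching problem. \emph{Discrete Applied Mathematics} 11, 1985.

\bibitem{GI} D. Gusfield and R. W. Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.

\bibitem{HW} M. Herbster and M. K. Warmuth. Tracking the best expert. \emph{Machine Learning} 32, 1998.

\bibitem{LR} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM} 46, 1999.

\bibitem{Roth} A. E. Roth. On the allocation of residents to rural hospitals: a general property of two-sided matching markets. \emph{Econometrica} 54, 1986.

\bibitem{TS} C.-P. Teo and J. Sethuraman. The geometry of fractional stable matchings and its applications. \emph{Mathematics of Operations Research} 23, 1998.

\end{thebibliography}

\end{document}
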